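# Low-Rank PSD Approximation of Kernel Matrices in Input-Sparsity Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an algorithm for low-rank positive semidefinite (PSD) approximation of a kernel matrix whose leading cost is that of reading the data. Let $K$ be the kernel matrix of the rows of $X\in\mathbb R^{n\times d}$. The kernel may be Gaussian with any bandwidth, any other continuous radial kernel that is PSD in all dimensions, linear, or polynomial of fixed degree. With constant probability, the algorithm selects $O(k/\varepsilon)$ columns $C$ of $K$ and finds a PSD matrix $U$ of rank at most $k$ such that $\|K-CUC^\top\|_F^2\le(1+\varepsilon)\|K-K_k\|_F^2$, where $K_k$ is the best rank-$k$ approximation to $K$. It takes time $O(\mathtt{nnz}(X))+(n+d)\,\mathrm{poly}(k\log(n+d)/\varepsilon)$, with no assumptions on the data. The number of columns is optimal up to a constant factor. Earlier algorithms with this error bound have leading cost at least $k\cdot\mathtt{nnz}(X)$. Musco and Woodruff showed that producing an explicit $n\times k$ factor is as hard as multiplying $X$ by a $d\times k$ matrix. Our result shows that this difficulty lies entirely in writing the factor down.

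## 1 Introduction

The large PSD matrices of data analysis are seldom given by their entries. What is given is a data matrix $X$ with rows $x_1,\dots,x_n$, and the matrix of interest is the Gram matrix $XX^\top$, or a kernel matrix $K_{ij}=\kappa(x_i,x_j)$. The standard way to compress $K$ is in *Nyström form* $CUC^\top$, where $C$ consists of a few columns of $K$ and $U$ is small. Such an approximation is specified by $U$ and the indices of the columns. From these, any one point can be embedded in $\mathbb R^k$ with a few kernel evaluations.

Clarkson and Woodruff [7] showed how to find $O(k/\varepsilon)$ columns and a rank-$k$ PSD matrix $U$ with
$$\|K-CUC^\top\|_F^2\le(1+\varepsilon)\|K-K_k\|_F^2. \tag{1}$$
Their leading cost is $O(\mathtt{nnz}(K)\log n)$, where $\mathtt{nnz}$ counts nonzero entries. A kernel matrix typically has $n^2$ nonzero entries, however sparse the data. They also observed that when $K=\Phi\Phi^\top$, a good low-rank approximation to $\Phi$, such as that of [14], need not give (1).

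Musco and Woodruff [16] then obtained the error bound (1) without reading all of $K$. Bakshi, Chepurko and Woodruff [3] reduced the number of entries read to $\tilde O(nk/\varepsilon)$, which is nearly optimal for an explicit output. These algorithms evaluate at least $k$ whole columns of $K$, and each column takes a pass over $X$.

In a paper titled *Is input sparsity time possible for kernel low-rank approximation?*, Musco and Woodruff [15] gave evidence that this factor of $k$ is inherent. For the linear, polynomial and Gaussian kernels, finding $Y\in\mathbb R^{n\times k}$ with $\|K-YY^\top\|_F$ within any given factor of optimal is as hard as multiplying a sparse matrix by an arbitrary matrix with $\Omega(k)$ columns.

Sketching methods do reach, or nearly reach, input-sparsity time for other guarantees. They approximate $\Phi$, or approximate $K+\lambda I$ spectrally, for polynomial kernels and for Gaussian kernels on data of bounded radius [2, 1, 24, 20, 25]. They do not give (1) in such time. At $\lambda=\|K-K_k\|_F$, the statistical dimension that governs the size of a spectral approximation can be of order $\sqrt n$.

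### 1.1 Our results

We obtain (1), in Nyström form, in input-sparsity time. The result holds for the *$q$-stable* kernels of Definition 3. Every continuous radial kernel that is PSD in all dimensions is $O(1)$-stable. These include the Gaussian, Laplace ($e^{-\|x-y\|_2}$), Matérn and rational quadratic kernels, at every bandwidth. A polynomial of degree $r$ in $x^\top y$ with nonnegative coefficients is $2r$-stable.

**Theorem 1** *[Quoting Theorem 15] Let $K$ be the matrix of a $q$-stable kernel on the rows of $X\in\mathbb R^{n\times d}$. Given $k\ge1$ and $\varepsilon\in(0,1)$, one can find the indices of $O(k/\varepsilon)$ columns $C$ of $K$, and a PSD matrix $U$ of rank at most $k$, such that (1) holds with probability at least $9/10$. The time needed is*
$$O(\mathtt{nnz}(X))+(n+d)\,\mathrm{poly}(qk\log(n+d)/\varepsilon).$$

To our knowledge this is the first algorithm for (1) that avoids the factor $k$ in the leading term. In addition:

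- the leading term has no logarithmic factor, and does not depend on $\varepsilon$ or the kernel;
- nothing depends on the radius of the data, the bandwidth, or the spectrum of $K$;
- the rows of $X$ may have very different numbers of nonzero entries;
- $\Omega(k/\varepsilon)$ columns are necessary for some PSD matrices [23], and so already for the linear kernel.

The algorithm does not compute the entries of $C$, which is why Theorem 1 is consistent with [15]. Computing them gives a converse to the reduction of [15].

**Theorem 2** *[Quoting Theorem 16] In the setting of Theorem 1, a matrix $Y\in\mathbb R^{n\times k}$ with $\|K-YY^\top\|_F^2\le(1+\varepsilon)\|K-K_k\|_F^2$ can be found in the same time, plus the time for one product of $X$ with a $d\times O(k/\varepsilon)$ matrix. For the linear kernel, a matrix $Y_0\in\mathbb R^{d\times k}$ with $Y=XY_0$ can be found without that product.*

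Thus for constant $\varepsilon$, and up to the additive terms, explicit approximation for the three kernels above is equivalent to multiplying a sparse matrix by a thin one.

### 1.2 Techniques, and Outline

Write $\Delta=\|K-K_k\|_F$. One cannot simply sketch the data to $m=\mathrm{poly}(k/\varepsilon)$ dimensions and approximate the new kernel matrix. For orthonormal points and the linear kernel, $\Delta\le\sqrt n$, while the sketched Gram matrix has an eigenvalue at least $n/m$. We therefore use sketches only to decide which exact entries of $K$ to compute.

In §3 we show that a sparse embedding of the data preserves any fixed small principal submatrix of $K$ in the PSD order, however ill-conditioned it is. For polynomial kernels this observation is in [20]. For radial kernels we use the Turán–Nazarov inequality, following the use of Turán's lemma for one-dimensional data by Erdélyi, Musco and Musco [10].

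In §4 we partition the points into a few groups, within each of which uniform sampling is adequate. The procedure combines the peeling scheme of [5] with a leave-one-out argument like that of [8]. As in [16, 3], about $\sqrt n$ sampled points then determine the top eigenspace. Computing their inner products directly costs $\mathtt{nnz}(X)$ times a polynomial in $k/\varepsilon$. Strassen's algorithm, with the splitting of coordinates due to Yuster and Zwick [26], removes that polynomial. (Fast multiplication was applied to such a block in [15], for small $d$.)

In §5 we obtain from the sample a good approximation that uses about $\sqrt n$ columns. The analysis splits the spectrum into a head and a tail, as in [7, §7] and [12].

In §6 we reduce to $O(k^2/\varepsilon)$ columns by sampling, and then to $O(k/\varepsilon)$ by spectral sparsification, as in [7]. The last step needs the Gram matrix of the residuals of columns that we cannot afford to compute. We find the few heavy rows of the residual by sketching, and sample the other rows uniformly. The theorems are proved in §7.

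## 2 Notation and Preliminaries

We count exact arithmetic operations. A kernel value costs $O(1)$ given the relevant inner products, and a $p\times p$ eigendecomposition costs $\mathrm{poly}(p)$. With no argument, $\mathrm{poly}$ denotes a polynomial in $q$, $k$, $1/\varepsilon$ and $\log(n+d)$. A computation is *fast* if its expected time is $O(\mathtt{nnz}(X))+(n+d)\,\mathrm{poly}$.

An event is *likely* if it has probability at least $0.99$, given the likely events of earlier lemmas. Those events are assumed from then on, also in time bounds. Constants in $O()$ are absolute, and we use Markov's inequality freely. We write $\pm A\preceq B$ for $-B\preceq A\preceq B$. This implies $|x^\top Ay|\le\|B^{1/2}x\|\,\|B^{1/2}y\|$.

Let $K\ne0$ have eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, and let $\Delta=\|K-K_k\|_F$. Lists of eigenvalues and singular values are padded with zeros. For the analysis, write $K=\Phi\Phi^\top$, where $\Phi$ has full column rank and rows $\phi_i^\top$. Put
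$$\Sigma=\Phi^\top\Phi,\qquad \Sigma_\Delta=\Sigma+\Delta I,\qquad \Psi=\Phi\Sigma_\Delta^{-1/2}.$$
The rows of $\Psi$ are $\psi_i^\top$, and $\tau_i=\|\psi_i\|^2$ is the *ridge leverage score* of point $i$. We allow $\Delta=0$, with $0/0=0$. We have $\|\Psi\|_2\le1$ and $\|\Psi^\top\Psi\|_F^2=\sum_i(\lambda_i/(\lambda_i+\Delta))^2\le k+1$.

Write $\phi_i=v_i+r_i$, where $v_i$ is the projection on the top $k$ eigenvectors of $\Sigma$. Then $\|r_i\|^2=(K-K_k)_{ii}$ and $\tau_i\le v_i^\top\Sigma^{-1}v_i+\|r_i\|^2/\Delta$. By Cauchy–Schwarz, every set $I$ of points has
$$\sum_{i\in I}\|r_i\|^2\le\sqrt{|I|}\,\Delta,\qquad \sum_{i\in I}\tau_i\le k+\sqrt{|I|}. \tag{2}$$

Let $\nu_i=1+\mathtt{nnz}(x_i)$ and $N=\sum_i\nu_i$. For $D$ a power of two, the *class* with bound $D$ is $\{i: D/2<\nu_i\le D\}$. Let $g=O(\log^2(n+d))$ be the number of nonempty classes times $1+\lfloor\log_2n\rfloor$.

We use the following known results.

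**(F1)** [6, 13, 18] For $\xi,\delta\in(0,1)$ there is a random matrix $\Theta\in\mathbb R^{m\times d}$, with $m=O(p^2/(\xi^2\delta))$ and one nonzero entry per column, with the following property. For any fixed subspace of dimension at most $p$, with probability $1-\delta$, every $x$ in it has $e^{-\xi}\|x\|\le\|\Theta x\|\le e^{\xi}\|x\|$.

**(F2)** [17] There is an absolute constant $c_T\ge1$ such that if $y(\rho)=\sum_{j=1}^pa_je^{\mathrm ib_j\rho}$ with real $b_j$, and $E$ is a subset of positive measure of an interval $I$, then $\sup_I|y|\le(c_T|I|/|E|)^{p-1}\sup_E|y|$.

**(F3)** [22] Let $Y_i$ be independent, symmetric, mean-zero matrices of dimension at most $n$, with $\|Y_i\|_2\le b$ and $\sum_i\mathbb EY_i^2\preceq bI$. Then $\Pr[\|\sum_iY_i\|_2>x]\le2ne^{-x^2/(3b)}$ for $0<x\le1$.

**(F4)** [11, Corollary 10.10] Given a PSD matrix $A\in\mathbb R^{t\times t}$ and $r\ge2$, subspace iteration finds, in $t^2\,\mathrm{poly}(r,\log t)$ time, a matrix $B$ with at most $2r$ orthonormal columns and $\mathbb E\|(I-BB^\top)A\|_2\le2\lambda_{r+1}(A)$.

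**(F5)** [9], extending [4]. If $\|A\|_2\le1$ and $\|A\|_F^2\le r$, with $r\ge1$, then a nonnegative diagonal matrix $\Omega$ with $O(r)$ nonzero entries and $\|A^\top\Omega A-A^\top A\|_2\le1/2$ can be found in polynomial time.

## 3 Stable Kernels and Sketches

In this section we define the property of kernels that we need, verify it for the kernels named above, and apply it to sparse embeddings.

**Definition 3 ($q$-stable kernels)** *Let $\kappa(x,y)=f(x^\top x,x^\top y,y^\top y)$ be a PSD kernel on $\mathbb R^m$ for every $m$, and let $q\ge1$. Say that $\kappa$ is $q$-stable if the following holds for any $p$ points and any linear map $\Theta$ with $e^{-\xi}\|x\|\le\|\Theta x\|\le e^\xi\|x\|$ on their span. The kernel matrix $A$ of the points and the kernel matrix $A'$ of their images satisfy*
$$e^{-qp\xi}A\preceq A'\preceq e^{qp\xi}A.$$

**Lemma 4** *Let $F(\omega)=\sum_{j=1}^pa_je^{\mathrm i\omega^\top x_j}$ with $x_j\in\mathbb R^p$, and let $\omega$ be standard Gaussian in $\mathbb R^p$. Then $\mathbb E\big[\|\omega\|^2|F(\omega)|^2\big]\le O(p)\,\mathbb E|F(\omega)|^2$.*

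**Proof:** Use polar coordinates. On each ray, $F$ is a function $y(\rho)$ as in (F2), and the weight is $w(\rho)=\rho^{p-1}e^{-\rho^2/2}$. With $\mu=\int_0^\infty|y|^2w$, it is enough to show $\int_0^\infty\rho^2|y|^2w=O(p)\mu$.

Let $b=\sqrt p$. On $[b,2b]$ we have $w\ge b^{p-1}e^{-2p}$, so $|y|^2\le2\mu e^{2p}b^{-p}$ on a subset of measure at least $b/2$. By (F2), for $s\ge2$,
$$|y(sb)|^2\le(2c_Ts)^{2p-2}\cdot2\mu e^{2p}b^{-p}.$$
Substituting $\rho=sb$ gives, for $s_0\ge2$,
$$\int_{s_0b}^\infty\rho^2|y|^2w\,d\rho\le2p\mu\int_{s_0}^\infty\big(4e^2c_T^2s^3e^{-s^2/2}\big)^p\,ds.$$
For a large enough constant $s_0$, the expression in parentheses is at most $e^{-s}$, so the right side is at most $2p\mu$. The range $\rho\le s_0b$ contributes at most $s_0^2p\mu$. ■

**Lemma 5** *Every continuous radial kernel that is PSD in all dimensions is $O(1)$-stable. Every polynomial of degree $r\ge1$ in $x^\top y$ with nonnegative coefficients is $2r$-stable.*

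**Proof:** The linear kernel has $e^{-2\xi}A\preceq A'\preceq e^{2\xi}A$. Entrywise products and nonnegative combinations of PSD matrices are monotone in the PSD order, which gives the second claim.

By Schoenberg's theorem [19], a kernel as in the first claim is a nonnegative mixture of the kernels $e^{-b\|x-y\|^2}$, $b\ge0$. Definition 3 is unaffected by scaling the points, so it is enough to treat $b=1/2$.

Place the span of the points isometrically in $\mathbb R^p$. There is a symmetric $H$ with $\|H\|_2\le\xi$ such that the points $e^Hx_j$ have the same inner products as the $\Theta x_j$. For $a\in\mathbb R^p$ and $s\in[0,1]$, let
$$F_s(\omega)=\sum_ja_j\exp(\mathrm i\omega^\top e^{sH}x_j),\qquad \mu(s)=\mathbb E|F_s(\omega)|^2.$$
Then $\mu(0)=a^\top Aa$ and $\mu(1)=a^\top A'a$. Since $\partial_sF_s=(H\omega)^\top\nabla F_s$, Gaussian integration by parts gives
$$\mu'(s)=\mathbb E\big[(\omega^\top H\omega-\mathtt{tr}\,H)\,|F_s(\omega)|^2\big].$$
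By Lemma 4, $|\mu'(s)|\le O(p\xi)\mu(s)$. Integrating over $s$ proves the claim. ■

From now on $\kappa$ is $q$-stable. Let $K'$ be the kernel matrix of the sketched points $\Theta x_i$. Call the sketch *$\alpha$-accurate* on a list $J$ of points if $\pm(K'_{JJ}-K_{JJ})\preceq\alpha K_{JJ}$.

**Lemma 6** *For $\alpha,\delta\in(0,1)$, a sparse embedding with $m=O(q^2p^4/(\alpha^2\delta))$ rows is $\alpha$-accurate on any fixed list of $p$ points with probability $1-\delta$. Sketching $x_i$ takes $O(\nu_i+m)$ time, and an entry of $K'$ then takes $O(m)$ time.*

**Proof:** Apply (F1) with $\xi=\alpha/(2qp)$, and then Definition 3. ■

## 4 Good Partitions and Samples

We first partition the points so that ridge leverage scores are small in large groups. We then show that about $\sqrt{|G|}$ points from each group $G$ represent $\Sigma$, and that their kernel matrix can be computed exactly.

**Lemma 7** *For $\delta=1/\mathrm{poly}$, there is a fast algorithm that partitions the points into at most $g$ groups, each inside one class. For each group $G$ it finds a number $\beta_G$ and a list $L_G$ of $O(kg)$ points of that class. For each $i\in G$ it finds the coefficients of a linear combination $\bar\phi_i$ of the $\phi_j$, $j\in L_G$. Call $i\in G$ good if $\|\phi_i-\bar\phi_i\|^2\le\beta_G$, and bad otherwise. Then:*

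- *each point is bad with probability at most $\delta$;*
- *for a known $h=O(k^3g^3)$, it is likely that every group $G$ and every good $i\in G$ have*
$$\beta_G\le h\Delta/\sqrt{|G|},\qquad \tau_i\le h/\sqrt{|G|}.$$

**Proof:** Let $a=1000g$ and $p=2ka$. Treat each class in rounds. Let $I$ be the set of its points not yet assigned.

Draw a list $L$ of $p$ independent uniform points of $I$. Sketch $I$ afresh, using Lemma 6 for $p+1$ points with $\alpha=1/2$ and failure probability $\delta/a$. For each $i\in I$, minimize
$$K'_{ii}-2c^\top K'_{Li}+c^\top K'_{LL}c$$
over the $c$ whose coordinates in an orthonormal eigenbasis of $K'_{LL}$ lie in $[-1,1]$. This problem separates by coordinates. Its feasible set contains the unit ball, and lies in the ball of radius $\sqrt p$. Let $b_i$ be the minimum, and let $\bar\phi_i=\sum_{j\in L}c_j\phi_j$ for the minimizer $c$.

The next group $G$ consists of the $\lceil|I|/2\rceil$ points with the smallest $b_i$. Put $L_G=L$ and $\beta_G=2\max_{i\in G}b_i$. The set $I$ halves in each round, and the $\nu_i$ in a class are within a factor of two of each other, so the algorithm is fast.

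If the sketch is accurate on $(i,L)$, then $\|\phi_i-\bar\phi_i\|^2\le2b_i$. So $i$ is bad only if the sketch fails for it in one of at most $g$ rounds. This proves the first claim.

For the second, fix a round, and let $i$ be uniform in $I$, independently of $L$. Index the list $(i,L)$ by $0,1,\dots,p$. Let $H$ be the projection onto the columnspace of the matrix with rows $v_0^\top,\dots,v_p^\top$. It has rank at most $k$, so by symmetry $\Pr[H_{00}>1/2]\le2k/(p+1)\le1/a$.

If $H_{00}\le1/2$, put $c_j=H_{0j}/(1-H_{00})$. Then $v_0=\sum_{j\ge1}c_jv_j$ and $\|c\|^2=H_{00}/(1-H_{00})\le1$, so
$$\Big\|\phi_0-\sum_{j\ge1}c_j\phi_j\Big\|^2=\Big\|r_0-\sum_{j\ge1}c_jr_j\Big\|^2\le2\sum_{j=0}^p\|r_j\|^2.$$
By (2), the last sum exceeds $a(p+1)\Delta/\sqrt{|I|}$ with probability at most $1/a$. Allowing also for failure of the sketch,
$$\Pr\big[b_i>3a(p+1)\Delta/\sqrt{|I|}\big]\le3/a.$$
Hence with probability $1-6/a$ at most half of $I$ exceeds this bound, and then $\beta_G\le6a(p+1)\Delta/\sqrt{|I|}$.

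Again by (2), $\sum_{j\in L}\tau_j\le ap(k+1)/\sqrt{|I|}$ with probability $1-1/a$. A good point $i\in G$ then has
$$\tau_i\le2\|\Sigma_\Delta^{-1/2}\bar\phi_i\|^2+2\beta_G/\Delta\le2p\sum_{j\in L}\tau_j+2\beta_G/\Delta=O(ap^2k)/\sqrt{|I|}.$$
We have $|I|\ge|G|$, and the total failure probability is at most $7g/a<0.01$. ■

**Lemma 8** *Let $1\le u\le\mathrm{poly}$, and let $T$ contain at most $u\sqrt{|I|}$ points of each class $I$. Then $K_{TT}$ can be computed exactly by a fast algorithm.*

**Proof:** It is enough to compute the inner products. Let $z=\lceil ug\rceil^2$. Take two classes, possibly equal, with sizes $n_1,n_2$ and bounds $D_1\le D_2$. Let $X_1,X_2$ hold the $t_1,t_2$ points of $T$ in these classes. Since $n_jD_j\le2N$,
$$\mu\equiv t_1t_2\sqrt{D_1D_2}/z\le2N/g^2.$$

The matrix $X_1X_2^\top$ is a sum of outer products, one per coordinate. A coordinate with $a_1$ nonzero entries in $X_1$ and $a_2$ in $X_2$ costs $a_1a_2$. If $D_2\ge z^2D_1$, the total is at most $t_1t_2D_1\le\mu$.

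Otherwise, the coordinates with $a_2\le t_2/z$ cost at most $t_1t_2D_1/z\le\mu$. The number of other coordinates is at most $zD_2\le z^2\sqrt{D_1D_2}$. Treat these as a dense product, using Strassen's algorithm [21] on square blocks of side $z^{16}$. This saves a factor of order $z^{16(3-\log_27)}\ge z^3$. The cost is therefore $O(\mu)$, plus $(t_1t_2+(t_1+t_2)D_2)\,\mathrm{poly}(z)$ for padding to whole blocks.

In both cases, the cost beyond $O(\mu)$ is at most $O(d)+y\,(n+\sqrt{n_1}D_1+\sqrt{n_2}D_2)$ for some $y=\mathrm{poly}(z)$. Finally,
$$y\sqrt{n_j}D_j\le n_jD_j/g^2+y^2g^2D_j\le 2N/g^2+d\,\mathrm{poly},$$
and there are at most $g^2$ pairs of classes. ■

For a small enough absolute constant $c_0$, fix
$$\eta=c_0\varepsilon^2/k,\qquad\delta=10^{-4}\eta^2/(k+1),$$
and take the partition of Lemma 7. Let $\mathcal B$ be its set of bad points.

To draw a *sample*, choose each point $i\in G$ independently with probability $\pi_i=\min\{1,u/\sqrt{|G|}\}$, where $u=12h\eta^{-2}\ln(2000n)$. Then discard the chosen points that are bad. If $t$ points remain, the sample is the matrix $S\in\mathbb R^{n\times t}$ with columns $e_i/\sqrt{\pi_i}$. Put
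$$\tilde\Phi=S^\top\Phi,\qquad\tilde K=S^\top KS,\qquad\tilde\Sigma=\tilde\Phi^\top\tilde\Phi.$$

**Lemma 9** *It is likely that $t\le\sqrt n\,\mathrm{poly}$, that a fast algorithm computes $S$ and $\tilde K$, and that*
$$\pm(\tilde\Sigma-\Sigma)\preceq\eta\Sigma_\Delta,\qquad\|(K-K_k)S\|_F=O(\Delta), \tag{3}$$
$$\Big\|\sum_{i\in\mathcal B}\psi_i\psi_i^\top\Big\|_F\le\eta/2,\qquad\sum_{i\in\mathcal B}\nu_i=O(\delta N). \tag{4}$$

**Proof:** The expected number of points chosen from a class $I$ is at most $gu\sqrt{|I|}$. With probability $0.999$, no class exceeds this by a factor of $1000g$; otherwise we stop. Apply Lemma 8 to the chosen points together with all the lists $L_G$. The resulting entries tell which chosen points are bad, and give $\tilde K$.

Since
$$\mathbb E\Big\|\sum_{i\in\mathcal B}\psi_i\psi_i^\top\Big\|_F^2=\sum_{i,j}\Pr[i,j\in\mathcal B]\,(\psi_i^\top\psi_j)^2\le\delta(k+1),$$
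and $\mathbb E\sum_{i\in\mathcal B}\nu_i\le\delta N$, we obtain (4). Given the partition, $\mathbb E\|(K-K_k)S\|_F^2\le\Delta^2$.

Let $\chi_i$ indicate that $i$ is chosen. Apply (F3) to the matrices $(\chi_i/\pi_i-1)\psi_i\psi_i^\top$, for good $i$ with $\pi_i<1$. These points have $\tau_i/\pi_i\le h/u$, so we may take $b=h/u$. The sum then has norm at most $\eta/2$ with probability $0.999$. This sum differs from $\Sigma_\Delta^{-1/2}(\tilde\Sigma-\Sigma)\Sigma_\Delta^{-1/2}$ by the matrix in (4), which proves (3). ■

## 5 Rank-$k$ Approximation from the Sample

In this section we find a nearly optimal approximation that uses all $t$ sampled columns, and use it to estimate $\Delta$.

Apply (F4) to $\tilde K$ with $r=k+\lceil\eta^{-2}\rceil$, obtaining $B$. Let $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$ be the eigenvalues of $\hat K=BB^\top\tilde KBB^\top$. Let $\Lambda$ be the diagonal matrix of the top $k$ of them, omitting zeros, and let $Z$ hold corresponding orthonormal eigenvectors. Computing $Z$ and $\Lambda$ is fast, since $t^2\le n\,\mathrm{poly}$.

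For the analysis, put
$$\hat\Sigma=\tilde\Phi^\top BB^\top\tilde\Phi,\qquad V=\tilde\Phi^\top Z\Lambda^{-1/2}.$$
The eigenvalues of $\hat\Sigma$ are the $\hat\lambda_i$, and we have $V^\top V=I$ and $\hat\Sigma V=V\Lambda$. A subscript $\theta$ on $V$, $Z$ or $\Lambda$ means that only eigenvalues greater than $\theta$ are kept. Let
$$\bar P_\theta=I-V_\theta V_\theta^\top,\qquad R_\theta=\Phi\bar P_\theta\Phi^\top=K-KSZ_\theta\Lambda_\theta^{-1}Z_\theta^\top S^\top K.$$

**Lemma 10** *It is likely that*
$$\|\tilde K-\hat K\|_2=O(\eta\Delta),\qquad\pm(\Sigma-\hat\Sigma)\preceq O(\eta)\Sigma_\Delta, \tag{5}$$
*and that $\|R_\theta\|_F^2\le(1+O(\varepsilon))\Delta^2$ whenever $0\le\theta=O(\sqrt{\varepsilon/k}\,\Delta)$.*

**Proof:** We have $\lambda_{r+1}\le\Delta/\sqrt{r-k}\le\eta\Delta$, so (3) gives $\lambda_{r+1}(\tilde K)\le3\eta\Delta$. It is therefore likely that $\|(I-BB^\top)\tilde K\|_2=O(\eta\Delta)$. This gives the first part of (5). It also gives
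$$\|\tilde\Sigma-\hat\Sigma\|_2=\|(I-BB^\top)\tilde K(I-BB^\top)\|_2=O(\eta\Delta),$$
which with (3) gives the second part. In particular,
$$|\hat\lambda_i-\lambda_i|=O(\eta)(\lambda_i+\Delta)\quad\text{for all }i. \tag{6}$$

Let $V_\theta$ have $j$ columns. Either $j=k$, or $\hat\lambda_{j+1}\le\theta$ and so $\lambda_{j+1}=O(\theta+\eta\Delta)$. In both cases $\sum_{i>j}\lambda_i^2\le(1+O(\varepsilon))\Delta^2$, and $\lambda_{j+1}$ and $\hat\lambda_{j+1}$ are $O(\Delta)$.

The matrix $R_\theta$ has the same nonzero eigenvalues as $\bar P_\theta\Sigma\bar P_\theta$. By (5), $\Sigma\preceq(1+O(\eta))\hat\Sigma+O(\eta\Delta)I$. So by (6),
$$\lambda_i(R_\theta)\le(1+O(\eta))\hat\lambda_{j+i}+O(\eta\Delta)\le\lambda_{j+i}+O(\eta\Delta).$$
Also $\lambda_i(R_\theta)\le\lambda_i$, since $0\preceq R_\theta\preceq K$. Use the first bound for $i\le s\equiv k+\lceil k/\varepsilon\rceil$, and the second for $i>s$. Then
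$$\|R_\theta\|_F^2\le\sum_{i>j}\lambda_i^2+k\lambda_{s+1}^2+O(s\eta\Delta^2).$$
The last two terms are $O(\varepsilon\Delta^2)$, because $\lambda_{s+1}^2\le\Delta^2/(s-k)$ and $s\eta=O(\varepsilon)$. ■

If $Z$ has no columns, Lemma 10 shows that the zero matrix is a good enough output. We assume otherwise.

**Lemma 11** *There is a fast algorithm that finds a number $\hat\Delta$ for which $\Delta/2\le\hat\Delta=O(\Delta)$ is likely.*

**Proof:** Let $R=R_0$. Since $K-R$ has rank at most $k$, we have $\Delta\le\|R\|_F=O(\Delta)$. Draw two more independent samples $S_2,S_3$, and let $\hat\Delta=\|S_2^\top RS_3\|_F$. This needs only the entries of $K$ on the union of the three samples, which are found as in Lemma 9.

Write $R=\Psi A\Psi^\top$, where $A=\Sigma_\Delta^{1/2}\bar P_0\Sigma_\Delta^{1/2}$ has $\|A\|_2\le\|R\|_2+\Delta=O(\Delta)$. The rows $R_i$ and entries $R_{ij}$ therefore satisfy
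$$\|R_i\|^2=O(\Delta^2)\tau_i,\qquad R_{ij}^2=O(\Delta^2)\tau_i\tau_j.$$
By (4),
$$\sum_{i\in\mathcal B}\|R_i\|^2\le\Big\|\sum_{i\in\mathcal B}\psi_i\psi_i^\top\Big\|_F\,\|A\Psi^\top\Psi A\|_F=O(\eta\sqrt k\,\Delta^2).$$
The mean of $\hat\Delta^2$ is the sum of $R_{ij}^2$ over good $i,j$. It is thus within $O(\eta\sqrt k\,\Delta^2)$ of $\|R\|_F^2$.

Put $w_i=1/\pi_i-1$, so that $w_i\tau_i\le\eta^2$ for good $i$. With sums over good points,
$$\operatorname{Var}\hat\Delta^2\le2\sum_iw_i\|R_i\|^4+\sum_{i,j}w_iw_jR_{ij}^4=O(\eta^2\Delta^4).$$
Chebyshev's inequality completes the proof, since $c_0$ is small. ■

From now on, $\theta=\sqrt{\varepsilon/k}\,\hat\Delta$.

## 6 Fast Column Selection

The approximation of §5 is built from the at most $k$ columns of $KSZ$. Here we approximate that matrix, within $O(\theta)$ in spectral norm, using $O(k/\varepsilon)$ columns of $K$.

Choose each row $Z_j$ of $Z$ independently with probability $\min\{1,c_1(k/\varepsilon)\|Z_j\|^2\}$, for a large constant $c_1$. Let $S_1\in\mathbb R^{t\times\ell}$ be the corresponding rescaled sampling matrix, and call the $\ell$ chosen points *candidates*. Put
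$$C_1=KSS_1,\qquad Z_1=S_1^\top Z,\qquad\Gamma_1=Z_1(Z_1^\top Z_1)^{-1}.$$
Let $\Pi$ project onto the orthogonal complement of the columnspace of $Z_1$, and let $F=\tilde\Phi^\top S_1\Pi$. The columns of $F$ are known linear combinations of the vectors $\phi_j$ of the candidates, and $\Phi F=C_1\Pi$. The matrix $C_1$ is never formed.

**Lemma 12** *It is likely that $\ell=O(k^2/\varepsilon)$, $\|\Gamma_1\|_2^2\le2$, and*
$$\|C_1\Gamma_1-KSZ\|_F=O(\theta),\qquad\|\Phi F\|_F=O(\Delta),\qquad\|F\|_F^2=O(t\Delta).$$

**Proof:** Let $\bar Z=I-ZZ^\top$ and $M=KS\bar Z$. We first show that $\|M\|_F=O(\Delta)$. By (5) and (6),
$$\sigma_i(\tilde K\bar Z)\le\hat\lambda_{k+i}+O(\eta\Delta)=O(\lambda_{k+i}+\eta\Delta). \tag{7}$$
By (3), $\Sigma\preceq2\tilde\Sigma+2\eta\Delta I$, so
$$M^\top M=\bar Z\tilde\Phi\Sigma\tilde\Phi^\top\bar Z\preceq\bar Z(2\tilde K^2+2\eta\Delta\tilde K)\bar Z\preceq3\bar Z\tilde K^2\bar Z+\eta^2\Delta^2I.$$
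Hence $\sum_{i\le k}\sigma_i(M)^2=O(\Delta^2)$. This bounds the squared norm of the projection of $M$ on the top $k$ eigenvectors of $K$. The rest of $M$ is $(K-K_k)S\bar Z$, which has norm $O(\Delta)$ by (3).

Now $\mathbb E\,\ell\le c_1k^2/\varepsilon$. Summing variances over the rows of $Z$, and using $MZ=0$,
$$\mathbb E\|Z_1^\top Z_1-I\|_F^2\le\frac{\varepsilon}{c_1},\qquad\mathbb E\|MS_1S_1^\top Z\|_F^2\le\frac{\varepsilon}{c_1k}\|M\|_F^2.$$
So we may assume $Z_1^\top Z_1\succeq I/2$, which bounds $\|\Gamma_1\|_2$. From $C_1=KSZZ_1^\top+MS_1$ we get
$$C_1\Gamma_1-KSZ=MS_1S_1^\top Z(Z_1^\top Z_1)^{-1},$$
which has norm $O(\theta)$.

Since $Z^\top S_1\Pi=0$, we have $F=\tilde\Phi^\top\bar ZS_1\Pi$ and $\Phi F=MS_1\Pi$. The last two claims follow from $\mathbb E\|MS_1\|_F^2\le\|M\|_F^2$ and, by (7),
$$\mathbb E\|\tilde\Phi^\top\bar ZS_1\|_F^2\le\mathtt{tr}\,\bar Z\tilde K\bar Z=O(t\Delta).\qquad■$$

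The next lemma estimates the Gram matrix of $\Phi F$. A few rows may carry much of its norm, and uniform sampling would miss them.

**Lemma 13** *Let $W=(\Phi F)^\top\Phi F$. There is a fast algorithm that finds a PSD matrix $\hat W$ for which it is likely that $W\preceq O(1)\hat W$ and $\mathtt{tr}\,\hat W=O(\Delta^2)$.*

**Proof:** Let $y_i=F^\top\phi_i$, so that $W=\sum_iy_iy_i^\top$. With the candidates stored as dense vectors, one $y_i$ can be computed exactly in $O(\ell\nu_i+\ell^2)$ time. Let $\gamma=\ell^{-3/2}\hat\Delta$. By Lemma 12, only $O(\ell^3)$ points have $\|y_i\|>\gamma/4$. Call $i$ *heavy* if $\|y_i\|>\gamma$.

We first find a set $\mathcal H$ that contains the heavy points. For each group $G$, let $J$ consist of $L_G$ and the candidates. Compute $K_{JJ}$ exactly, in $d\,\mathrm{poly}$ time. Sketch $G\cup J$ afresh, using Lemma 6 for $|J|+1$ points, with failure probability $c_2/\ell^3$ and
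$$\alpha^2=c_2\min\Big\{1,\frac{\sqrt{|G|}}{ht\ell^3}\Big\},$$
where $c_2$ is a small constant. This sketch has $m\le\sqrt{n/|G|}\,\mathrm{poly}$ rows. Since $|G|m\le n\,\mathrm{poly}$, we can afford the entries of $K'$ on $(i,J)$ for every $i\in G$.

For $i\in G$, let $c$ minimize $K'_{ii}-2c^\top K'_{Ji}+c^\top K'_{JJ}c$ without constraint, and let $a_i$ be the minimum. Put
$$z_i=\phi_i-\sum_{j\in J}c_j\phi_j,\qquad\hat y_i=F^\top(\phi_i-z_i).$$
The vector $\hat y_i$ is computed from $K_{JJ}$. Put $i$ in $\mathcal H$ if $a_i>2\beta_G$ or $\|\hat y_i\|>\gamma/2$.

Suppose the sketch is accurate on $(i,J)$. Then $\|z_i\|^2\le2a_i$. By the normal equations, the sketched counterpart of $z_i$ is orthogonal to the sketched counterpart of each column of $F$. Accuracy therefore gives
$$\|y_i-\hat y_i\|^2=\|F^\top z_i\|^2\le\alpha^2\|z_i\|^2\|F\|_F^2.$$
If $a_i\le2\beta_G$, this is $O(\alpha^2ht\Delta^2/\sqrt{|G|})$, which is at most $(\gamma/4)^2$ for small $c_2$. If $i$ is good, then $a_i\le2\beta_G$ does hold, because $J$ contains $L_G$.

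The heavy points are determined before these sketches are drawn. So with probability $0.999$ the sketches are accurate for all of them, and then all are in $\mathcal H$.

Conversely, a point of $\mathcal H$ is bad, or has an inaccurate sketch, or has $\|y_i\|>\gamma/4$. By (4),
$$\mathbb E\sum_{i\in\mathcal H}\ell\nu_i=O(\ell\delta N+N+\ell^4d)=O(N)+d\,\mathrm{poly}.$$
So computing $y_i$ exactly for all $i\in\mathcal H$ is fast.

Let $\mathcal U$ contain each point outside $\mathcal H$ independently with probability $1/\ell$. Computing $y_i$ for $i\in\mathcal U$ is also fast. Put
$$W'=\sum_{i\in\mathcal H}y_iy_i^\top+\ell\sum_{i\in\mathcal U}y_iy_i^\top.$$
Then
$$\mathbb E\|W'-W\|_F^2\le\ell\sum_{i\notin\mathcal H}\|y_i\|^4\le\ell\gamma^2\,\mathtt{tr}\,W=O(\Delta^4/\ell^2).$$
When $\|W'-W\|_F=O(\Delta^2/\ell)$, the matrix $\hat W=W'+(\hat\Delta^2/\ell)I$ has both properties. ■

**Lemma 14** *Let $\Gamma_1$ have $\ell$ rows and at most $k$ columns, let $\hat W\in\mathbb R^{\ell\times\ell}$ be PSD, and let $r\ge k$ be an integer. In $\mathrm{poly}(\ell,r)$ time one can find $\Gamma$ with $O(r)$ nonzero rows such that $\Gamma_1^\top(\Gamma-\Gamma_1)=0$ and*
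$$\|\hat W^{1/2}(\Gamma-\Gamma_1)\|_2^2\le\|\Gamma_1\|_2^2\,\mathtt{tr}\,\hat W/r.$$

**Proof:** Let $\mu^2=\mathtt{tr}\,\hat W/r$. Let $Y$ be an orthonormal basis for the span of the columns of $\Gamma_1$ and the top $\min\{r,\ell\}$ eigenvectors of $\hat W$. Put $W_\perp=(I-YY^\top)\hat W(I-YY^\top)$, so that $\|W_\perp\|_2\le\mu^2$ and $W_\perp^{1/2}Y=0$.

The matrix $A=[\,Y\ \ W_\perp^{1/2}/\mu\,]$ has $\|A\|_2\le1$ and $\|A\|_F^2\le3r$. By (F5) there is a diagonal $\Omega$ with $O(r)$ nonzero entries such that
$$Y^\top\Omega Y\succeq I/2,\qquad\|W_\perp^{1/2}\Omega Y\|_2\le\mu/2.$$
Take $\Gamma=\Omega Y(Y^\top\Omega Y)^{-1}Y^\top\Gamma_1$. Then $YY^\top\Gamma=\Gamma_1$, so $\Gamma-\Gamma_1=(I-YY^\top)\Gamma$. This gives the first claim, and also
$$\|\hat W^{1/2}(\Gamma-\Gamma_1)\|_2=\|W_\perp^{1/2}\Gamma\|_2\le\mu\|\Gamma_1\|_2.\qquad■$$

## 7 Rank-$k$ PSD Approximation

We now combine the lemmas. Column selection changes the approximation by $O(\sqrt\varepsilon\,\Delta)$ in Frobenius norm, so it remains to show that this change has no significant first-order effect on the error.

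**Theorem 15** *Let $K$ be the matrix of a $q$-stable kernel on the rows of $X\in\mathbb R^{n\times d}$. Given $k\ge1$ and $\varepsilon\in(0,1)$, one can find the indices of $O(k/\varepsilon)$ columns $C$ of $K$, and a PSD matrix $U$ of rank at most $k$, such that*
$$\|K-CUC^\top\|_F^2\le(1+\varepsilon)\|K-K_k\|_F^2$$
*with probability at least $9/10$. The time needed is $O(\mathtt{nnz}(X))+(n+d)\,\mathrm{poly}(qk\log(n+d)/\varepsilon)$.*

**Proof:** Compute the partition and the sample of §4, then $Z$, $\Lambda$ and $\theta$ of §5, and then $\Gamma_1$ and $\hat W$ of §6. Apply Lemma 14 with $r=\lceil k/\varepsilon\rceil$ to obtain $\Gamma$. Let $\Gamma_\theta$ keep the columns of $\Gamma$ that belong to eigenvalues greater than $\theta$. The approximation is
$$K^\star=C_1\Gamma_\theta\Lambda_\theta^{-1}\Gamma_\theta^\top C_1^\top.$$
The columns of $C_1$ are known multiples of columns of $K$, and $\Gamma$ has $O(k/\varepsilon)$ nonzero rows. So $K^\star=CUC^\top$ for $C$ and $U$ of the stated form.

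We have $\Pi(\Gamma-\Gamma_1)=\Gamma-\Gamma_1$. By Lemmas 13 and 14,
$$\|C_1(\Gamma-\Gamma_1)\|_2=\|W^{1/2}(\Gamma-\Gamma_1)\|_2=O(\theta).$$
With Lemma 12, the matrix $E=C_1\Gamma_\theta-KSZ_\theta$ therefore has $\|E\|_2=O(\theta)$.

Put $Y=V_\theta\Lambda_\theta^{-1/2}$ and $Q=\Phi Y$. Then $KSZ_\theta=Q\Lambda_\theta$ and $K-R_\theta=Q\Lambda_\theta Q^\top$, so
$$K-K^\star=R_\theta-\big(QE^\top+EQ^\top+E\Lambda_\theta^{-1}E^\top\big). \tag{8}$$

We next bound $Q$ and $R_\theta Q$. By (5), $\Sigma_\Delta\preceq2(\hat\Sigma+\Delta I)$. Since $Y^\top\hat\Sigma Y=I$,
$$\|\Sigma_\Delta^{1/2}Y\|_2^2\le2(1+\Delta/\theta)=O(\sqrt{k/\varepsilon}).$$
Using (5) again,
$$\|Q\|_2^2=\|Y^\top\Sigma Y\|_2\le1+O(\eta\sqrt{k/\varepsilon})=O(1).$$
Since $\bar P_\theta\hat\Sigma Y=0$, we have $R_\theta Q=(\Phi\bar P_\theta)\,\bar P_\theta(\Sigma-\hat\Sigma)Y$. Both $\|\Phi\bar P_\theta\|_2^2$ and $\|\Sigma_\Delta^{1/2}\bar P_\theta\|_2^2$ are at most $\|R_\theta\|_2+\Delta=O(\Delta)$. So (5) gives
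$$\|R_\theta Q\|_2=O\big(\eta(k/\varepsilon)^{1/4}\Delta\big)=O(\theta).$$

Now take the squared norm of (8). The matrices $R_\theta$ and $E\Lambda_\theta^{-1}E^\top$ are PSD, so their inner product is nonnegative, and that cross term can be dropped. Since $E$ and $Q$ have at most $k$ columns,
$$\begin{aligned}\|K-K^\star\|_F^2&\le\|R_\theta\|_F^2+4\|R_\theta Q\|_F\|E\|_F+\big(2\|Q\|_2+\|E\|_2/\theta\big)^2\|E\|_F^2\\&\le\|R_\theta\|_F^2+O(k\theta^2)\\&\le(1+O(\varepsilon))\Delta^2,\end{aligned}$$
where the last step uses Lemma 10. Dividing $\varepsilon$ by a constant gives the error bound.

We used six likely events, those of Lemmas 7 and 9–13. Each step is fast given the earlier events. Stopping the algorithm at a large constant multiple of the time bound adds at most $0.01$ to the failure probability, so the total is below $1/10$. ■

**Theorem 16** *In the setting of Theorem 15, a matrix $Y\in\mathbb R^{n\times k}$ with $\|K-YY^\top\|_F^2\le(1+\varepsilon)\|K-K_k\|_F^2$ can be found in the same time, plus the time for one product of $X$ with a $d\times O(k/\varepsilon)$ matrix. For the linear kernel, a matrix $Y_0\in\mathbb R^{d\times k}$ with $Y=XY_0$ can be found without that product.*

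**Proof:** Let $X_J$ hold the selected points, and write $U=U_0U_0^\top$, where $U_0$ has $k$ columns. The product $XX_J^\top$ and the row norms of $X$ give $C$, and we return $Y=CU_0$. For the linear kernel, $C=XX_J^\top$, so we may take $Y_0=X_J^\top U_0$. ■

## 8 Concluding Remarks

The proof uses only two properties of $K$: its entries are determined by inner products of the data, and Lemma 6 holds. Both survive when $K$ is replaced by $DKD$ for a given diagonal matrix $D$. Theorem 15 thus also covers weighted kernel matrices, and the exponential kernel $e^{x^\top y}$, which is a diagonal scaling of the Gaussian kernel.

The polynomial in the additive term has much higher degree than those of [16, 3]. We have not tried to reduce it, nor have we analyzed finite precision. Unlike [7], we need $K$ to be PSD. We do not know for which indefinite kernels the best rank-$k$ PSD approximation can be matched in input-sparsity time.
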